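# The Breakdown Exponent of Position–Tangent Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering can separate crossing manifolds when its edge weights compare estimated tangent planes. We ask how many of these planes may be wrong. Consider $n$ samples from two $d$-manifolds that cross in codimension one, joined in a graph of shrinking radius $r$. With its best bandwidth, the Gaussian tangent kernel tolerates $nr^{\gamma+o(1)}$ arbitrary errors before the Fiedler vector stops converging to the cluster indicator. We determine $\gamma$ for every dimension and crossing angle $\theta$. For curves,

$$\gamma=\max\Big\{\frac32,\ \frac{3+\cos\theta}{3-\cos\theta},\ \cot^2\theta\Big\}.$$

The three terms come from gluing the manifolds together, from gluing combined with a small trap, and from a trap alone. In a polynomial range of radii, three wrong tangents defeat every bandwidth. We also find the best exponent among monotone kernels that preserve same-manifold edges. It is $\max\{1,d/2\}$ at every angle, and a narrow Gaussian with a positive floor attains it.

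## 1 Introduction

Where two manifolds cross in codimension one, a graph built from positions joins them into one object. The usual remedy is to weaken edges whose endpoints have different tangent estimates. The graph then depends on $n$ local fits, and some of these will fail.

The paper introducing Intersection-aware Tangent-decomposition Clustering (ITC; Anonymous, 2027) contains two contrasting findings about such failures. Its Theorem B.84 allows any $o(n)$ wrong tangents, for two orthogonal segments at fixed radius and bandwidth. Yet in one of its runs on two spheres, five points sharing a wrong plane produce a $795:5$ partition.

We therefore ask for the breakdown point: how many wrong tangents can this graph survive once its bandwidth is tuned as well as possible? The difficulty is that a kernel which separates the manifolds also separates a group of erroneous points from its surroundings.

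Our contributions are:

- The exact breakdown exponent of the Gaussian tangent kernel, for curved manifolds of any dimension and crossing angle, down to the connectivity scale (Theorem 4.1).
- The optimal exponent over admissible monotone kernels, with a kernel that attains it without knowledge of the angle or the number of errors (Theorem 4.2).
- Regimes in which three errors defeat every Gaussian bandwidth, while the optimal kernel tolerates polynomially many (Corollary 4.3).

## 2 Related Work

**Geometric multi-manifold clustering.** Arias-Castro et al. (2017) use a Gaussian product affinity and prove guarantees for variants based on connected components. They point out that intersection points might form a cluster of their own. García Trillos et al. (2023) prove spectral convergence when all same-manifold weights agree with a reference graph, a condition that one wrong tangent can violate. Chen & Li (2026) improve the rates for angle-constrained graphs. Bungert & Slepčev (2025) show that the normalized Laplacian separates manifolds without tangents, except when they have equal dimension and meet in codimension one. We study that exceptional case.

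**Tangent errors.** The closest result is the ITC stability theorem, whose error model we adopt. It is a sufficient condition, and its clustering consequence requires a fixed radius and an orthogonal straight crossing. We know of no earlier matching bounds. The notion of a replacement breakdown point is due to Donoho & Huber (1983).

**Localization and degenerate conductances.** Weakly attached sets are known to capture eigenvectors (Zhang & Rohe, 2018; Flegel, 2018). Our floor is a local analogue of the regularization of Amini et al. (2013). Our gap bound adapts a Sobolev–Hölder argument for random conductances (Andres et al., 2016; Flegel et al., 2019), where the exponent $d/2$ also appears. Gluing through sparse contacts follows the idea of the Neumann sieve (Murat, 1985), and uses a classical trace estimate (Adams & Hedberg, 1996).

## 3 Problem Setup and Method

### 3.1 Crossing manifolds

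Let $\mathcal M_1,\mathcal M_2\subset\mathbb R^D$ be compact connected smooth $d$-manifolds, possibly with smooth boundary. Their intersection $\mathcal I$ is a nonempty $(d-1)$-dimensional submanifold avoiding the boundaries, and $T_p\mathcal M_1\cap T_p\mathcal M_2=T_p\mathcal I$ for $p\in\mathcal I$. The two tangent spaces then have one nonzero principal angle $\theta(p)\in(0,\pi/2]$. Put

$$\theta=\min_{p\in\mathcal I}\theta(p),\qquad m=\min\{d,D-d\},\qquad s=\frac{m}{\sin^2\theta}\ge1 .$$

We identify planes with their projectors and use the metric $d_T(P,P')=\|P-P'\|_F/\sqrt2$. From every plane, the largest distance to another is $\sqrt m$.

The pairs $(y_i,q_i)$ are i.i.d., and both labels have positive probability. Given $y_i$, the point $q_i$ has a density on $\mathcal M_{y_i}$ bounded above and away from zero. For some fixed $\alpha>0$, the radius satisfies

$$nr^d/\log n\to\infty,\qquad r\le n^{-\alpha}. \tag{1}$$

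### 3.2 A graph with corrupted tangents

Baseline estimates $P_i$ satisfy $d_T(P_i,T_{q_i}\mathcal M_{y_i})\le C_0r$. A *corruption* replaces them by arbitrary $d$-planes on a set $B$, which may depend on the data and the kernel. Write $\widetilde P_i$ for the resulting planes and set

$$W_{ij}=K_{ij}\,h\big(d_T(\widetilde P_i,\widetilde P_j)\big)\quad(i\ne j),\qquad W_{ii}=0 .$$

The spatial factor is symmetric and, for a fixed $c_0>0$, satisfies

$$c_0\mathbf 1_{\{\|q_i-q_j\|\le r/2\}}\le K_{ij}\le\mathbf 1_{\{\|q_i-q_j\|\le2r\}} .$$

This includes ITC's truncated spatial Gaussian with any scale comparable to $r$, computed from positions with noise at most $r/4$.

The *tangent kernel* $h:[0,\sqrt m]\to(0,1]$ is nonincreasing and may depend on $n$. Our two examples are

$$h_\sigma(t)=e^{-t^2/\sigma^2},\qquad h_{\rm floor}(t)=\max\{e^{-t^2/r},\ r/\log n\}.$$

Fix $\Lambda$ such that $d_T(P_i,P_j)\le\Lambda r$ on all same-manifold edges. We call $h$ *admissible* if $h(\Lambda r)\ge1/2$.

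### 3.3 Recovery criterion

Let $D_W$ be the degree matrix, and let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $I-D_W^{-1}W$. A *Fiedler vector* $f$ is an eigenvector for $\lambda_2$. For two clusters, ITC's backend applies two-means to the entries of $f$. Define

$$\mathcal R_n(h,k)=\inf\ \operatorname{corr}^2(f,y),$$

where corr is the sample correlation. The infimum runs over corruptions with $|B|\le k$ and over their Fiedler vectors.

*Recovery* means $\mathcal R_n\to1$. An affine image of $f$ then converges in mean square to the label indicator. So does its best two-valued approximation, and hence two-means misclassifies $o(n)$ points.

## 4 Recoverable Regimes and Breakdown

All statements hold almost surely. Proofs appear in Appendix A. The cost of a trap is described by the increasing function

$$\psi(g)=\begin{cases}2g/d,&g\le d,\\ g+2-d,&g\ge d.\end{cases}$$

### 4.1 The Gaussian kernel

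**Theorem 4.1 (Gaussian breakdown exponent).** *Let*

$$\gamma=\begin{cases}\max\Big\{\dfrac32,\ \dfrac{3+\cos\theta}{3-\cos\theta},\ \cot^2\theta\Big\},&d=1,\\[2mm] \max\big\{2,\ \min\{ds/2,\ d-2+s\}\big\},&d\ge2.\end{cases}$$

*(a) If $g>\gamma$ and $\sigma^{-2}=\psi(g)\log(1/r)/m$, then $\mathcal R_n(h_\sigma,nr^g)\to1$.*

*(b) If $g<\gamma$, there is a constant $C$ such that*

$$\limsup_{n\to\infty}\ \sup_{\sigma>0}\ \mathcal R_n\big(h_\sigma,C\lceil nr^g\rceil\big)<1 .$$

For curves, each term corresponds to a different corruption.

- **Angles above $\arccos(3/5)\approx53.1^\circ$.** A chain of intermediate directions at the crossing glues the curves together.
- **Angles between $\arccos((1+\sqrt{73})/12)\approx37.3^\circ$ and $53.1^\circ$.** Some points at the crossing receive the bisecting direction. If the bandwidth is narrow enough to resist this, a group sharing a perpendicular direction elsewhere captures the eigenvector.
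- **Smaller angles.** That group suffices by itself.

Both ingredients of the middle case arise in ITC. The bisector is what population PCA returns at a balanced crossing (its Corollary D.1), and its five-point failure is a group sharing an almost perpendicular plane.

### 4.2 The optimal monotone kernel

**Theorem 4.2 (Optimal exponent).** *Let $\gamma_*=\max\{1,d/2\}$.*

*(a) If $g>\gamma_*$, then $\mathcal R_n(h_{\rm floor},nr^g)\to1$.*

*(b) If $g<\gamma_*$, then $\limsup_n\sup_{h\ \mathrm{admissible}}\mathcal R_n(h,nr^g)<1$.*

The narrow peak makes gluing expensive. The floor ensures that no plane is penalized more than the other manifold's tangent. The remaining obstruction is a set of concentric shells carrying two alternating planes.

We have $\gamma>\gamma_*$ except for orthogonal hypersurfaces with $d\ge4$. The table evaluates both formulas. Smaller exponents mean greater tolerance.

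| Geometry | Angle | Gaussian $\gamma$ | Optimal $\gamma_*$ |
|---|---|---|---|
| Curves | $90^\circ$ | $3/2$ | $1$ |
| Curves | $45^\circ$ | $\approx1.62$ | $1$ |
| Curves | $30^\circ$ | $3$ | $1$ |
| Surfaces in $\mathbb R^3$ | $60^\circ$ | $2$ | $1$ |
| The same surfaces in $\mathbb R^4$ | $60^\circ$ | $8/3$ | $1$ |

### 4.3 When three errors are enough

**Corollary 4.3 (Three wrong tangents).** *Suppose $nr^g\le1$, and either $\psi(g)<s$, or $d=1$ and $g<(3+\cos\theta)/(3-\cos\theta)$. Then*

$$\limsup_n\ \sup_\sigma\ \mathcal R_n(h_\sigma,3)<1.$$

*In the first case, whenever $\sigma^{-2}\sin^2\theta\ge\log(1/r)$, at most three errors make optimal two-means return a cluster of size $o(n)$.*

Such radii are compatible with (1) for all curves with $\theta<\pi/2$, and in any dimension when $s>2$. For example, take curves crossing at $30^\circ$ and $r=n^{-2/5}$. Three errors defeat every Gaussian bandwidth, whereas $h_{\rm floor}$ tolerates $n^{0.59}$.

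## 5 Discussion and Conclusion

Tolerance of every vanishing fraction of tangent errors does not survive a shrinking radius. The tolerable fraction becomes a power of $r$. For the Gaussian kernel, this power diverges as the crossing angle decreases. Changing the kernel removes that dependence.

The negative results give two kinds of failure. A trap makes the two-means labels wrong. Gluing keeps the Fiedler vector away from the cluster indicator, but we do not claim that it always spoils the rounded labels. Symmetric configurations can retain the correct signs, as in ITC's Theorem B.64.

The results concern worst-case errors, two manifolds, and the bottom two eigenvectors. They do not cover the critical exponents themselves, or methods that repair tangents before building the graph.

## References

D. R. Adams and L. I. Hedberg. *Function Spaces and Potential Theory.* Springer, 1996.

A. A. Amini, A. Chen, P. J. Bickel, and E. Levina. Pseudo-likelihood methods for community detection in large sparse networks. *Annals of Statistics*, 41, 2013.

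S. Andres, J.-D. Deuschel, and M. Slowik. Harnack inequalities on weighted graphs and some applications to the random conductance model. *Probability Theory and Related Fields*, 164, 2016.

Anonymous. Intersection-aware tangent decomposition for manifold clustering. Submitted to ICLR, 2027.

E. Arias-Castro, G. Lerman, and T. Zhang. Spectral clustering based on local PCA. *JMLR*, 18(9), 2017.

L. Bungert and D. Slepčev. Convergence of graph Dirichlet energies and graph Laplacians on intersecting manifolds of varying dimensions. arXiv:2509.24458, 2025.

H. Chen and C. Li. Minimax rates and improved spectral convergence for multi-manifold clustering. arXiv:2610.15892, 2026.

D. L. Donoho and P. J. Huber. The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, 1983.

F. Flegel. Localization of the principal Dirichlet eigenvector in the heavy-tailed random conductance model. *Electronic Journal of Probability*, 23, 2018.

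F. Flegel, M. Heida, and M. Slowik. Homogenization theory for the random conductance model with degenerate ergodic weights and unbounded-range jumps. *Annales de l'IHP, Probabilités et Statistiques*, 55, 2019.

N. García Trillos, P. He, and C. Li. Large sample spectral analysis of graph-based multi-manifold clustering. *JMLR*, 24(143), 2023.

F. Murat. The Neumann sieve. In *Nonlinear Variational Problems*, Pitman, 1985.

Y. Zhang and K. Rohe. Understanding regularized spectral clustering via graph conductance. *NeurIPS*, 2018.

## A Technical Proofs and Auxiliary Results

### A.1 Notation and sampling facts

Write $N=nr^d$, $h_*=h(\sqrt m)$, and $\chi_i=\mathbf 1_{\{y_i=1\}}$. Extend $h$ by $h_*$ beyond $\sqrt m$. By (1), $\log n\asymp\log(1/r)$. Constants $c,C>0$ may depend on the fixed model and on fixed parameters such as $g$, but not on $n$. We take $n$ large throughout.

Fix $z\in\mathcal M_1\setminus\mathcal M_2$. It is an endpoint if $\mathcal M_1$ is an arc, and an interior point otherwise. For small rational $\rho>0$, the set $\mathcal M_1^\rho=\{q\in\mathcal M_1:\|q-z\|\ge\rho\}$ is a compact connected manifold with smooth boundary.

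Chernoff's inequality, a covering argument and Borel–Cantelli give the following almost surely, for large $n$. In each of $\mathcal M_1,\mathcal M_2,\mathcal M_1^\rho$, every ball of radius $R\in[r/100,1]$ contains $\asymp nR^d$ of that manifold's samples. The rest of the proof is deterministic.

Every vertex has at most $CN$ neighbors. The intersection assumption and compactness give $\operatorname{dist}(q,\mathcal I)\le C\operatorname{dist}(q,\mathcal M_2)$ on $\mathcal M_1$. Cross-manifold edges therefore have both endpoints within $C_1r$ of $\mathcal I$, for some constant $C_1$. There are at most $CnrN$ of them, and on each $d_T(P_i,P_j)\ge\sin\theta-Cr$.

With degrees $w_i$, define

$$\|f\|^2=\frac1n\sum_if_i^2,\qquad \|f\|_w^2=\frac1{nN}\sum_iw_if_i^2,\qquad \mathcal E(f)=\frac1{nN}\sum_{i<j}W_{ij}(f_i-f_j)^2 .$$

The $\lambda_j$ are the min–max values of $\mathcal E/\|\cdot\|_w^2$, and $\|f\|_w\le C\|f\|$. A Fiedler vector of unit sample variance has weighted mean zero, so

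$$\|f\|_w=\min_{x\in\mathbb R}\|f-x\|_w\le C,\qquad \mathcal E(f)\le C\lambda_2. \tag{2}$$

Let $f_A$ denote the average over $A$. If $W_{ij}\ge w$ for all distinct $i\in A$ and $j\in A'$, Jensen's inequality gives

$$(f_A-f_{A'})^2\le\frac1{|A|}\sum_{i\in A}(f_i-f_{A'})^2\le\frac1{w|A||A'|}\sum_{i\in A,\,j\in A'}W_{ij}(f_i-f_j)^2. \tag{3}$$

We write a Gaussian kernel as $h(t)=r^{bt^2}$, where $b=\sigma^{-2}/\log(1/r)$. If $b$ is bounded, then $h$ is admissible and $h(t\pm Cr)\asymp h(t)$.

### A.2 Inequalities on cells

Let $\mathcal M$ be one of the manifolds above. Partition it into the Voronoi cells of a maximal $r/20$-separated set in the intrinsic metric. Each cell has volume $\asymp r^d$ and contains $\asymp N$ samples. Write $Q\sim Q'$ if the centers are within $r/5$, allowing $Q=Q'$. This adjacency has bounded degree, and samples in adjacent cells have $K_{ij}\ge c_0$.

For numbers $(F_Q)$, put $\omega_Q=\sum_{Q'\sim Q}|F_Q-F_{Q'}|$.

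**Lemma A.1 (Sobolev and trace bounds).** *There is a linear functional $\bar F$ of $(F_Q)$ with the following properties. Let $\mathcal D$ be a set of cells, empty if $d=1$, and put $\tau=r^d|\mathcal D|$. Then*

$$r^d\sum_Q(F_Q-\bar F)^2\le Cr^{d-2}\Big(\sum_{Q\notin\mathcal D}\omega_Q^2+\tau^{2/d}\sum_{Q\in\mathcal D}\omega_Q^2\Big). \tag{4}$$

*Let $\mu$ be a probability measure giving mass at most $CR^a$ to every ball of radius $R\ge r$, for a fixed $a>d-2$. If $Q(x)$ is the cell containing $x$, then*

$$\int(F_{Q(x)}-\bar F)^2\,d\mu(x)\le Cr^{d-2}\sum_Q\omega_Q^2. \tag{5}$$

*Proof.* Take a $C/r$-Lipschitz partition of unity $(\phi_Q)$, with $\phi_Q$ supported within $r/10$ of the center of $Q$. Set $\Phi=\sum_QF_Q\phi_Q$, and let $\bar F$ be its mean. On $Q$ we have $|\Phi-F_Q|+r|\nabla\Phi|\le C\omega_Q$.

The Sobolev–Poincaré inequality on $\mathcal M$ states that $\|\Phi-\bar F\|_{L^2}\le C\|\nabla\Phi\|_{L^{p_0}}$ for $p_0=\max\{1,2d/(d+2)\}$. Hölder's inequality on $\mathcal D$ and its complement gives

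$$\|\nabla\Phi\|_{L^{p_0}}\le C\|\nabla\Phi\|_{L^2(\mathcal D^c)}+C\tau^{1/d}\|\nabla\Phi\|_{L^2(\mathcal D)}.$$

The squared interpolation error is at most $Cr^d\sum_Q\omega_Q^2$. It is absorbed because $\tau^{2/d}\ge r^2$ when $\mathcal D\neq\varnothing$. This proves (4).

For (5), put $G=r^{d-2}\sum_Q\omega_Q^2$, and let $\Phi_R(x)$ be the average of $\Phi$ on the ball of radius $R$ about $x$. The local Poincaré inequality gives

$$|\Phi_R(x)-\Phi_{2R}(x)|^2\le CR^{2-d}\int_{\operatorname{dist}(x,\cdot)\le CR}|\nabla\Phi|^2 .$$

By Fubini's theorem, $\|\Phi_R-\Phi_{2R}\|^2_{L^2(\mu)}\le CR^{a+2-d}G$. Also, $|F_{Q(x)}-\Phi_r(x)|$ is at most a constant times the sum of $\omega_Q$ over cells within $Cr$ of $x$. Its squared $L^2(\mu)$ norm is thus at most $Cr^a\sum_Q\omega_Q^2\le CG$. Sum the norms over $R=r,2r,4r,\dots$ up to the diameter. The geometric sum is bounded because $a>d-2$. □

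Call a cell *clean* if at least half of its samples lie outside $B$. Given a vector $f$, let $F_Q$ be its average over the uncorrupted samples if $Q$ is clean, and over all samples of $Q$ otherwise.

Call a vertex *regular* if it is uncorrupted and lies in a clean cell. All but $2|B|$ vertices are regular. For admissible $h$, regular vertices have degree at least $cN$. Every vertex has degree at least $ch_*N$.

### A.3 Recovery

**Lemma A.2 (Spectral gap).** *Let $h$ be admissible, $|B|\le nr^g$, and $h_*\ge r^{\psi(g)}$, where $g>1$. Then $\lambda_3\ge cr^2$.*

*Proof.* By min–max, it suffices to prove $\|f\|_w^2\le Cr^{-2}\mathcal E(f)$ when $\bar F=0$ on both manifolds.

Let $\mathcal D$ consist of the cells adjacent to a cell that is not clean. If $g>d$, then $|B|=o(N)$ and $\mathcal D$ is empty. Otherwise $\tau\le Cr^g$, so $\tau^{2/d}\le Ch_*$. By (3),

$$r^d\sum_{Q\notin\mathcal D}\omega_Q^2\le C\mathcal E(f),\qquad r^d\sum_{Q\in\mathcal D}\omega_Q^2\le C\mathcal E(f)/h_* .$$

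Thus (4) gives $r^d\sum_QF_Q^2\le Cr^{-2}\mathcal E(f)$. Applying (3) inside each cell yields

$$\|f\|^2\le C(r^{-2}+h_*^{-1})\mathcal E(f). \tag{6}$$

If $g\le d$, then $h_*\ge r^2$ and we are done.

If $g>d$, all cells are clean. Applying (3) only to their uncorrupted samples gives $\|f\mathbf 1_{B^c}\|^2\le Cr^{-2}\mathcal E(f)$. Split $\sum_{i,j}W_{ij}f_i^2$ according to membership in $B$, and use $f_i^2\le2f_j^2+2(f_i-f_j)^2$ when $i\in B$ and $j\notin B$. We obtain

$$\|f\|_w^2\le C\|f\mathbf 1_{B^c}\|^2+2\mathcal E(f)+\frac{|B|}N\|f\|^2 .$$

Since $|B|/N\le r^{g-d}\le\min\{1,h_*r^{-2}\}$, inequality (6) finishes the proof. □

**Lemma A.3 (Recovery from a test vector).** *Under the hypotheses of Lemma A.2, suppose $v\in[0,1]^n$ equals $\chi$ outside $B$ and $\mathcal E(v)\le Cr^2/\log n$. Then $\operatorname{corr}^2(f,y)\to1$.*

*Proof.* Regular vertices give $v$ weighted variance at least $c$. Hence $\lambda_2\le Cr^2/\log n<\lambda_3$. Decompose $v=\bar v+\tilde f+\varepsilon$ orthogonally for $\|\cdot\|_w$, with $\bar v$ constant and $\tilde f$ a multiple of $f$. Then $\|\varepsilon\|_w^2\le\mathcal E(v)/\lambda_3\to0$.

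It remains to control vertices of small degree. The matrix $S_t=\exp(-t(I-D_W^{-1}W))$ is stochastic, and

$$S_tv=\bar v+e^{-t\lambda_2}\tilde f+S_t\varepsilon,\qquad \|S_t\varepsilon\|_\infty\le C(n/h_*)^{1/2}e^{-t\lambda_3}\|\varepsilon\|_w .$$

For $t=C'r^{-2}\log n$ with $C'$ large, the last expression is at most one, while $t\lambda_2\le C$. So $\|\tilde f\|_\infty\le C$ and $\|\varepsilon\|_\infty\le C$. Separating the regular vertices gives $\|\varepsilon\|^2\le C\|\varepsilon\|_w^2+C|B|/n\to0$. Therefore $\|\bar v+\tilde f-\chi\|\to0$. □

We apply this lemma to an arbitrary sequence of corruptions with $|B|\le nr^g$.

*Proof of Theorem 4.1(a).* Here $b=\psi(g)/m$, so $h_*=r^{\psi(g)}$. The condition $g>\gamma$ implies $\psi(g)>s$, that is, $b\sin^2\theta>1$.

If $d\ge2$, take $v=\chi$. Counting uncorrupted cross edges and edges meeting $B$ gives

$$\mathcal E(v)\le C\big(r^{1+b\sin^2\theta}+r^g\big).$$

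Both exponents exceed two, so Lemma A.3 applies.

If $d=1$, then $b=g+1$ and $\mathcal I$ is finite. Put $u=\sin^2(\theta/2)$, and note that

$$\frac{2-u}{1+u}=\frac{3+\cos\theta}{3-\cos\theta}. \tag{7}$$

Modify $\chi$ at the corrupted points within $C_1r$ of a crossing $p$. Set $v_i=1$ if $\widetilde P_i$ is closer in angle to $T_p\mathcal M_1$ than to $T_p\mathcal M_2$, and $v_i=0$ otherwise. The angle to the line not chosen is at least $\theta/2$.

Consequently, an edge cut by $v$ with exactly one corrupted endpoint has weight at most $Cr^{bu}$. Counting edges with zero, one and two corrupted endpoints gives

$$\mathcal E(v)\le C\big(r^{1+b\sin^2\theta}+r^{g+(g+1)u}+r^{2g-1}\big).$$

By (7) and $g>\gamma$, all three exponents exceed two. □

*Proof of Theorem 4.2(a).* The kernel is admissible. Since $\psi(g)>1$, we have $h_*\ge r/\log n\ge r^{\psi(g)}$.

The two sets $\{(q,T_q\mathcal M_j):q\in\mathcal M_j\}$ are compact and disjoint. Choose a Lipschitz function $\varphi$ of position and plane, with values in $[0,1]$, equal to one near the first set and zero near the second. Put $v_i=\varphi(q_i,\widetilde P_i)$. Then $v=\chi$ outside $B$.

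Uncorrupted cross edges have weight at most $r/\log n$. On any edge with tangent distance $t$,

$$W_{ij}(v_i-v_j)^2\le C(r^2+t^2)e^{-t^2/r}+r/\log n\le Cr .$$

Hence $\mathcal E(v)\le C(r^2/\log n+r^{g+1})$, and Lemma A.3 applies. □

### A.4 Bridges and traps

**Sites.** For $d=1$, take one crossing of angle $\theta$ and put $a=0$.

For $d\ge2$, fix $a\in(d-2,d-1]$ and a small ball of $\mathcal I$ about a point of angle $\theta$. Take a maximal $r^{a/(d-1)}$-separated subset of this ball. A ball of radius $R\in[r,1]$ contains a fraction at most $C\max\{r^a,R^{d-1}\}\le CR^a$ of the subset.

In both cases there are $H\asymp r^{-a}$ sites, pairwise at least $r$ apart, and (5) applies to their uniform measure. Let $\vartheta$ be the largest angle at a site. Choosing the fixed ball small makes $\vartheta$ arbitrarily close to $\theta$.

**Bridges.** Fix $J\ge1$, and let $1\le k=o(N)$. At each site $p$, choose $J-1$ disjoint groups of $k$ samples within $r/10$ of $p$. Give group $j$ the plane obtained by rotating $T_p\mathcal M_1$ toward $T_p\mathcal M_2$ through the angle $j\theta(p)/J$. When $J=1$, nothing is corrupted. Define the *strength* of this bridge by

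$$\kappa=r^{d-a}\,h\big(\sin(\vartheta/J)+Cr\big)\,(k/N)^{\min\{J-1,2\}} .$$

**Lemma A.4 (Bridge inequality).** *Let $h$ be admissible. Suppose $B$ consists of a bridge and possibly some points within $o(1)$ of $z$. For every fixed small $\rho$ and every vector $f$,*

$$\min_{x\in\mathbb R}\ \frac1n\sum_{i\notin B,\ \|q_i-z\|\ge\rho}(f_i-x)^2\le C_\rho\,(r^{-2}+\kappa^{-1})\,\mathcal E(f).$$

*Proof.* All cells of $\mathcal M_1^\rho$ and $\mathcal M_2$ are clean. By (3), $r^d\sum_Q\omega_Q^2\le C\mathcal E(f)$ on both. By (3) and (4), the uncorrupted entries lie within mean square $Cr^{-2}\mathcal E(f)$ of the respective constants $\bar F_1$ and $\bar F_2$.

At a site $p$, let $Q_1(p)$ and $Q_2(p)$ be the cells containing it in the two manifolds. Take their uncorrupted samples as groups $0$ and $J$. Consecutive groups are joined by weights at least $c_0h(\sin(\vartheta/J)+Cr)$. The product of their sizes is at least $cN^2(k/N)^{\min\{J-1,2\}}$. Different sites use disjoint edges. Applying (3) along each chain and summing gives

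$$\frac1H\sum_p\big(F_{Q_1(p)}-F_{Q_2(p)}\big)^2\le C\kappa^{-1}\mathcal E(f).$$

Now (5) on both manifolds yields $(\bar F_1-\bar F_2)^2\le C(r^{-2}+\kappa^{-1})\mathcal E(f)$. □

**Lemma A.5 (Traps).** *Let $h$ be admissible. With or without a bridge, the following corruptions can be made within $o(1)$ of $z$.*

*(i) If $1\le k=o(N)$, then $2k$ errors give $\lambda_2\le Ch(\sqrt m-Cr)N/k$.*

*(ii) If $r\ll R\ll1$ and $L$ is an integer with $1\le L\le2R/r$, then at most $CnR^{d-1}Lr$ errors give $\lambda_2\le Ch_*r/(LR)$.*

*Proof.* Let $P=T_z\mathcal M_1$, and choose $P'$ with $d_T(P,P')=\sqrt m$.

For (i), give $P'$ to $2k$ samples within $r/10$ of $z$. This set and its complement both have total degree at least $ck^2$. The cut between them is at most $CkNh(\sqrt m-Cr)$. Use its indicator as a test vector.

For (ii), form the shells

$$A_j=\{i:R+3jr\le\|q_i-z\|<R+3(j+1)r\},\qquad 0\le j\le L.$$

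Give even shells the plane $P$ and odd shells $P'$. They contain at most $CnR^{d-1}Lr$ samples. Let $v$ equal one inside radius $R$, equal $1-j/L$ on $A_j$, and vanish elsewhere. It changes only across consecutive shells, where weights are at most $h_*$. Hence $\mathcal E(v)\le Ch_*R^{d-1}r/L$. Its weighted variance is at least $cR^d$. □

### A.5 Two criteria for failure

**Lemma A.6 (Gluing).** *If $h$ is admissible and the corruption is a bridge with $\kappa\ge cr^2$, then $\operatorname{corr}^2(f,y)$ does not tend to one.*

*Proof.* Suppose it does, and scale $f$ to unit sample variance. There are numbers $x_1,x_2$ with $|x_1-x_2|\ge1$ and $\|f-(x_{y_i})_i\|\to0$. Passing to a subsequence, assume $|x_1|\ge1/2$; the other case is symmetric. We first show that $\lambda_2=o(r^2)$, using a Caccioppoli estimate.

Fix nonnegative Lipschitz functions $\zeta\not\equiv0$ and $\phi$ on $\mathcal M_1$, supported away from $\mathcal I$, with $\phi=1$ near the support of $\zeta$. Evaluate them at the $q_i$, with value zero for label 2. Put $\varepsilon=f-x_1$. Expanding the squares and using the eigenvector equation gives

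$$\mathcal E(\phi\varepsilon)=\lambda_2\langle f,\phi^2\varepsilon\rangle_w+\frac1{nN}\sum_{i<j}W_{ij}\varepsilon_i\varepsilon_j(\phi_i-\phi_j)^2=o(\lambda_2+r^2).$$

The estimate uses (2), the limit $\|\chi\varepsilon\|\to0$, and the fact that only vertices with label 1 contribute.

Regular vertices give $\langle1,\zeta\rangle_w\ge c$, so $|\langle f,\zeta\rangle_w|\ge c$. Also $\mathcal E(\zeta)\le Cr^2$. Writing $\mathcal E(\cdot,\cdot)$ for the bilinear form,

$$c\lambda_2\le|\mathcal E(f,\zeta)|=|\mathcal E(\phi\varepsilon,\zeta)|=o\big(r\sqrt{\lambda_2+r^2}\big).$$

Thus $\lambda_2=o(r^2)$. By (2) and Lemma A.4, $f$ approaches a single constant on a positive fraction of each class. This contradicts $|x_1-x_2|\ge1$. □

**Lemma A.7 (Localization).** *Let $f$ have unit sample variance. Suppose that for every $\tau>0$ there are sets $T$ with $|T|\le\tau n$ eventually, and numbers $x$, such that*

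$$\xi^2:=\frac1n\sum_{i\notin T}(f_i-x)^2=o(1/\log n).$$

*Then $\operatorname{corr}(f,y)\to0$, and every optimal two-means partition has a class of size $o(n)$.*

*Proof.* Center $f$. For a set $A$, put $\pi_A=|A|/n$ and $S(A)=n^{-1}\sum_{i\in A}f_i$. Two-means maximizes $S(A)^2/(\pi_A(1-\pi_A))$. Call the maximum $V\le1$.

Since $|S(A)|\le\sqrt{\pi_AV}$, the $j$th largest positive entry has square at most $nV/j$. The same holds for negative entries ordered by magnitude. Summing gives $1\le2V(1+\log n)$, so $\xi=o(\sqrt V)$.

Splitting $T$ by sign gives $n^{-1}\sum_{i\in T}|f_i|\le2\sqrt{\tau V}$. As $f$ is centered, $|x|(1-\pi_T)\le\xi+2\sqrt{\tau V}$. Hence

$$\frac1n\sum_i|f_i|\le2\xi+4\sqrt{\tau V}.$$

Since $\tau$ is arbitrary, the left side is $o(\sqrt V)$. This forces $\pi_A(1-\pi_A)\to0$ for a maximizer $A$, and also $\operatorname{corr}(f,y)\to0$. □

Taking $T=B\cup\{i:\|q_i-z\|<\rho\}$, we see from (2) and Lemma A.4 that Lemma A.7 applies to a bridge and a trap whenever

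$$\lambda_2\le Cr^\eta\min\{r^2,\kappa\}\quad\text{for some fixed }\eta>0. \tag{8}$$

### A.6 Proofs of the breakdown statements

In each proof it suffices to show that, along any subsequence of sample sizes and kernels, $\mathcal R_n$ cannot tend to one. We may pass to further subsequences.

*Proof of Theorem 4.1(b).* Increasing $g$ only reduces the budget, so assume $g>1$ and $g\ne d$. Put $\beta=\sigma^{-2}$.

**Very narrow kernels.** Suppose $\beta\ge25\log n$. Give one sample within $r/10$ of a point of $\mathcal I$ the bisecting plane. Give two samples within $r/10$ of $z$ the plane $P'$ of Lemma A.5.

Since $\sin^2(\theta(p)/2)\le1/2$, the vertices outside this pair are connected by edges of weight at least $c_0e^{-0.6\beta}$. The pair has cut at most $2ne^{-0.9\beta}$. Both it and its complement have total degree at least $c_0e^{-0.1\beta}$. Thus $\lambda_2\le Cne^{-0.8\beta}$.

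A Fiedler vector of unit variance satisfies $\sum_{i<j}W_{ij}(f_i-f_j)^2\le n^2\lambda_2$. By Cauchy–Schwarz along paths, its squared oscillation outside the pair is at most $Cn^4e^{-0.2\beta}\le C/n$. Lemma A.7 applies, using three errors.

**Remaining kernels.** Now $b\le b_{\max}=25/\alpha$, and we may assume that $b$ converges. Denote its limit by $b$ as well.

If $g>d$, use Lemma A.5(i) with $k=\lceil nr^g\rceil$. If $g<d$, use Lemma A.5(ii) with $R=r^{g/d}$ and $L=\lceil R/r\rceil$. In either case a trap is available that uses at most $C\lceil nr^g\rceil$ errors and gives

$$\lambda_2\le r^{bm+2-\psi(g)+o(1)}. \tag{9}$$

Since $g<\gamma$, one of four cases holds.

*Case 1: $\psi(g)<s$.* Take $J=1$ and $a=d-1$, so that $\kappa\ge r^{1+b\sin^2\vartheta+o(1)}$. If $b\sin^2\theta<1$, Lemma A.6 applies with $\vartheta$ close to $\theta$. Otherwise add the trap. We have $1+b\sin^2\theta\ge2$ and

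$$\big(bm+2-\psi(g)\big)-\big(1+b\sin^2\theta\big)=(s-1)\,b\sin^2\theta+1-\psi(g)\ge s-\psi(g)>0 .$$

So (8) holds when $\vartheta$ is close enough to $\theta$.

*Case 2: $d=1$ and $g<(2-u)/(1+u)$,* where $u=\sin^2(\theta/2)$. Take $J=2$ and $k=\lceil nr^g\rceil$, so that $\kappa\ge r^{g+bu+o(1)}$. If $g+bu<2$, Lemma A.6 applies. Otherwise $b\ge(2-g)/u$, and we add the trap. The exponent in (9) is $b+1-g$, and

$$(b+1-g)-(g+bu)\ge\frac{2-u-g(1+u)}{u}>0 .$$

Again (8) holds.

*Case 3: $d=1$ and $g<3/2$.* Take $k=\lceil nr^g\rceil$ and a large fixed $J$. Then

$$\kappa\ge c\,r^{2g-1+b_{\max}\pi^2/(4J^2)}\ge r^2,$$

and Lemma A.6 applies.

*Case 4: $d\ge2$ and $g<2$.* Take $a=d-g$, $k=\lceil N/\log n\rceil$, and a large fixed $J$. The bridge uses at most $HJk=o(nr^g)$ errors, and

$$\kappa\ge c\,r^{g+b_{\max}\pi^2/(4J^2)}/\log^2n\ge r^2 .$$

Lemma A.6 applies.

The integer $J$ depends only on $g$ and $\alpha$. Hence one budget constant $C$ works for all subsequences. □

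*Proof of Theorem 4.2(b).* We may assume $g>0$. It suffices to use $Cnr^g$ errors, since increasing $g$ slightly absorbs the constant.

With $J=1$ and $a=d-1$, we have $\kappa\ge rh_*$. If $h_*\ge r$ along a subsequence, Lemma A.6 applies without any corruption. Otherwise $\min\{r^2,\kappa\}\ge rh_*$. By Lemma A.5(ii), condition (8) then holds provided $LR\ge r^{-\eta}$.

For $d\ge2$, take $R=r^{g/d}$, $L=\lceil R/r\rceil$, and $\eta=1-2g/d>0$. For $d=1$, take $\eta=\min\{g,1-g\}/2$, $R=r^\eta$, and $L=\lceil r^{g-1}\rceil$. Both choices satisfy $LR\ge r^{-\eta}$ and use at most $Cnr^g$ errors. □

*Proof of Corollary 4.3.* By (1), $nr^g\le1$ forces $g>d$. Thus $k=1$ in Cases 1 and 2, which use at most three errors, as does the argument for very narrow kernels.

Under the hypotheses of the last assertion, either the kernel is very narrow or Case 1 holds with $b\sin^2\theta\ge1$. Both arguments end in Lemma A.7, which gives a two-means class of size $o(n)$. □
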